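\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\cost}{cost}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bs}{\boldsymbol}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{On the Threshold for Shortcut Learning in Wide ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network may prefer a feature that is easy to extract to one that predicts the label better. \citet{hermann} traced this preference to nonlinearity, using a one-hidden-layer kernel, a quadratic approximation of that kernel, and classes of vanishing covariance. We study their data model without these approximations. For the exact Neural Tangent Kernel of a ReLU network of any depth with a first-layer bias, we determine the limit of the predictor trained to convergence on $n$ examples, when the shortcut feature is amplified by a factor $\alpha\gg n$ relative to the core feature. The transition occurs at
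\[
n\asymp\frac{\alpha}{\sqrt{\log\alpha\,\log\log\alpha}}.
\]
Below this scale the network ignores the core feature, however predictive it is. At and above this scale it uses the core feature, with a coefficient that we compute exactly and that does not depend on depth. A linear network trained on the same data is asymptotically unbiased for every $\alpha$. We obtain the limiting shortcut bias throughout the transition. We also evaluate the sensitivity statistic of Hermann et al.\ for their unapproximated kernel, and find that its dependence on availability disappears at every positive covariance.
\end{abstract}

\section{Introduction}

Training data often contain several features that indicate the label, and a model's behavior on new inputs depends on which of them it has learned to use. Networks frequently settle on a \emph{shortcut} feature even though a more reliable \emph{core} feature is present \citep{geirhos}. \citet{hermann} separated two causes of this choice: a feature's \emph{predictivity}, which is statistical, and its \emph{availability}, which concerns how the feature is embedded in the input. In their experiments, amplifying a feature biases ReLU networks toward it, while linear networks stay close to the Bayes classifier.

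Their main theorem supports this contrast in a kernel model. It defines a sensitivity to each feature and shows that the two sensitivities coincide for a linear network, whereas for a ReLU network they differ at the ninth derivative. The theorem concerns one hidden layer, replaces the kernel by a quadratic, and shrinks each class to a point. In that limit both features are perfectly predictive and every training set is the same. The theorem therefore leaves open how much a trained network uses the core feature, how large its bias is, and how much availability it takes to override predictivity.

We answer these questions for infinitely wide networks at large amplification. Our contributions are:
\begin{itemize}
\item We find the limit of the trained ReLU predictor for the exact Neural Tangent Kernel (NTK), every depth and every nondegenerate covariance in the model, as the sample size $n$ and the amplification $\alpha$ grow with $n=o(\alpha)$ (Theorem~\ref{thm:relu}). The limit depends on $n$ and $\alpha$ only through $q=\lim n^2\log\alpha\log\log\alpha/\alpha^2$.
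\item We compute the shortcut bias itself, as measured in the experiments of \citet{hermann}. The network's decisions are asymptotically unaligned with the core feature if and only if $q=0$ (Theorem~\ref{thm:bias}). The bias of a linear network tends to zero in all cases (Theorem~\ref{thm:lin}).
\item We evaluate the original sensitivity statistic without the quadratic approximation (Theorem~\ref{thm:sens}). At zero covariance the asymmetry appears at order seven. At positive covariance the statistic does not depend on availability, which is why we study finite training sets.
\end{itemize}

\section{Related work}

The closest continuation of \citet{hermann} is by \citet{lim}, who remove the small-covariance assumption for the linear kernel and study ReLU networks experimentally. \citet{bm25} characterize spurious correlations in high-dimensional ridge regression and random features, and \citet{bm24} analyze how random-feature and NTK models memorize spurious features. Other accounts invoke gradient starvation \citep{pezeshki}, simplicity bias \citep{morwani}, or competition between a linear shortcut and an XOR signal under SGD \citep{labonte}. The idea of comparing the norm needed to use a feature with the norm needed to memorize examples appears, for linear models, in \citet{sagawa}. Our threshold comes from such a comparison, with both costs computed to leading order for the ReLU kernel.

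Our inputs lie near a line. \citet{he} study how networks trained on data near a subspace behave in the transverse directions. For equally spaced inputs exactly on a line, \citet{lai} show that the two-layer NTK interpolant is close to the piecewise linear one. The case $q=0$ of our theorem is an analogue for random inputs in a thin strip, and we know of no earlier result on the transition away from this behavior. We use the NTK spectrum computed by \citet{bietti}, and we take from \citet{rakhlin} the device of bounding an interpolant's norm by disjoint bumps at nearest-neighbor scales. Unusually close pairs of inputs drive our analysis, and they also matter in the study of noisy univariate interpolation by \citet{joshi}.

\section{Generative procedure and bias measure}
\label{sec:model}

We use the amplification model of \citet{hermann}. The label $y$ is uniform on $\{-1,+1\}$. The latent vector $\bs z=(s,u)$ consists of a shortcut feature $s$ and a core feature $u$, with
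\[
\bs z\mid y\sim\mathcal N(y\bs\mu,\bs\Sigma),\qquad
\bs\mu=\begin{bmatrix}\mu_s\\ \mu_c\end{bmatrix},\qquad
\bs\Sigma=\begin{bmatrix}1&\sigma\\ \sigma&1\end{bmatrix}.
\]
We fix $|\sigma|<1$ and $0<\mu_s\le\mu_c$, so the core feature is at least as predictive as the shortcut. Let $p$ be the density of $s$. Since $u-\sigma s-(\mu_c-\sigma\mu_s)y$ is Gaussian and independent of $(s,y)$, and $\E[y\mid s]=\tanh(\mu_ss)$, we have
\[
\Cov(y,u\mid s)=(\mu_c-\sigma\mu_s)\sech^2(\mu_ss),\qquad
\Var(u\mid s)=1-\sigma^2+(\mu_c-\sigma\mu_s)^2\sech^2(\mu_ss).
\]

\textbf{Availability}. The input is $\bs x=\bs U\bs A\bs z$, where $\bs U$ has orthonormal columns and $\bs A$ is diagonal and positive. We normalize the shortcut to unit scale, so that $\bs A=\diag(1,1/\alpha)$, where $\alpha$ is the availability ratio. The training set consists of $n$ independent examples.

\textbf{Shortcut bias}. Draw a probe $\bs z$ uniformly from $[-3\mu_s,3\mu_s]\times[-3\mu_c,3\mu_c]$. The alignments of a predictor $g$ with the two features are
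\[
\mathcal A_s(g)=\E_{\bs z}[\sign g(\bs z)\sign s],\qquad \mathcal A_c(g)=\E_{\bs z}[\sign g(\bs z)\sign u].
\]
Its \emph{reliance} is $|\mathcal A_s(g)|-|\mathcal A_c(g)|$, and its \emph{bias} is its reliance minus that of the Bayes classifier $\sign\langle\bs\Sigma^{-1}\bs\mu,\bs z\rangle$. This is the measure of \citet{hermann}, with a continuum of probes in place of their grid and with reliance normalized to $[-1,1]$.

\section{Theoretical account}

We consider fully connected networks with $L\ge1$ hidden layers, all of them trained. The first layer has a bias, represented by appending a fixed constant $b_0>0$ to the input: $\tilde{\bs x}=(b_0,\bs x)$. At infinite width, gradient flow on the squared loss from zero initial output converges to the minimum-norm least-squares fit for the NTK \citep{jacot}. We write $\hat f(s,u)$ for this fit as a function of the latent features. All proofs are in the Supplementary Material.

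\textbf{Linear kernel function}. With linear activations, the kernel is a multiple of $\langle\tilde{\bs x},\tilde{\bs x}'\rangle$. The following baseline is the classical invariance of least squares.

\begin{theorem}\label{thm:lin}
In a linear network with $n\ge3$, almost surely $\hat f$ does not depend on $\alpha$. Its bias tends to zero almost surely as $n\to\infty$.
\end{theorem}

\textbf{ReLU kernel function}. Let $\theta$ be the angle between $\tilde{\bs x}$ and $\tilde{\bs x}'$, and let $h(\cos\theta)=(\sin\theta+(\pi-\theta)\cos\theta)/\pi$. The ReLU NTK is $\|\tilde{\bs x}\|\|\tilde{\bs x}'\|F_L(\theta)$, where \citep{cho,bietti}
\begin{equation}\label{eq:ntk}
\theta_0=\theta,\quad \cos\theta_l=h(\cos\theta_{l-1}),\qquad
F_0=\cos\theta,\quad F_l=\cos\theta_l+\Big(1-\frac{\theta_{l-1}}{\pi}\Big)F_{l-1}.
\end{equation}
For this kernel $\hat f$ interpolates the training labels. Let $\bar y(s)$ and $\bar u(s)$ be the piecewise linear interpolants of the points $(s_i,y_i)$ and $(s_i,u_i)$, extended as constants beyond the sample. Our main result expresses $\hat f$ through these two functions.

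\begin{theorem}\label{thm:relu}
Consider a ReLU network of any fixed depth $L\ge1$. Let $n\to\infty$ and $n/\alpha\to0$, with
\[
\frac{n^2\log\alpha\,\log\log\alpha}{\alpha^2}\longrightarrow q\in[0,\infty].
\]
Let $(s,u)$ be an independent probe with any fixed probability density. Then
\begin{equation}\label{eq:main}
\hat f(s,u)-\Big[\bar y(s)+G_q(s)\big(u-\bar u(s)\big)\Big]\longrightarrow0
\end{equation}
in probability, where $G_0=0$ and, for $q\in(0,\infty]$,
\begin{equation}\label{eq:G}
G_q(s)=\frac{\Cov(y,u\mid s)}{\Var(u\mid s)+\big[q\,(1+s^2/b_0^2)\,p(s)^2\big]^{-1}}.
\end{equation}
If $q=0$, then $g(s,u)-g(s,0)\to0$ in probability also for the predictor $g$ obtained by stopping gradient flow at any time, or by kernel ridge regression with any penalty. The time or penalty may depend on the data.
\end{theorem}

The network thus performs a ridge regression of the label on the core feature, locally in $s$, and memorizes the residual along the shortcut axis. No penalty was imposed in training. The effective penalty in \eqref{eq:G} grows with the availability ratio and is largest where data are sparse.

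The two logarithms have different origins. A unit dependence on the core feature costs squared norm of order $\alpha^2/\log\alpha$, because the kernel has a cusp. Memorizing two conflicting labels whose shortcut values differ by $t$ costs order $1/t$. Summing this over pairs with $1/\alpha\le t\le1/n$ gives $n^2\log(\alpha/n)$. The two costs balance when $\log(\alpha/n)\sim\frac12\log\log\alpha$. Depth multiplies both costs by the same constant, so it cancels.

\textbf{Shortcut bias}. Given $s$, let $(y_-,u_-)$ and $(y_+,u_+)$ be independent draws from the conditional law of $(y,u)$, and let $\vartheta$ be independent and uniform on $[0,1]$. Define
\[
Z_q(s,u)=\vartheta y_-+(1-\vartheta)y_++G_q(s)\big(u-\vartheta u_--(1-\vartheta)u_+\big),\qquad
\kappa=\frac{\mu_s|\mu_s-\sigma\mu_c|}{\mu_c(\mu_c-\sigma\mu_s)}\in[0,1].
\]

\begin{theorem}\label{thm:bias}
Under the hypotheses of Theorem~\ref{thm:relu}, $\mathcal A_s(\hat f)$ and $\mathcal A_c(\hat f)$ converge in probability to $\E[\sign Z_q\sign s]$ and $\E[\sign Z_q\sign u]$, with $(s,u)$ the uniform probe. The second limit is zero if $q=0$ and positive if $q>0$. The bias converges in probability to
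\[
\big|\E[\sign Z_q\sign s]\big|-\E[\sign Z_q\sign u]+1-\kappa .
\]
For $q=0$ this equals
\[
\frac{\log\cosh(3\mu_s^2)}{3\mu_s^2}+1-\kappa>0,
\]
and the test error on the data distribution converges to $\frac12\E\sech^2(\mu_ss)$, whatever the value of $\mu_c$.
\end{theorem}

Theorems~\ref{thm:lin} and~\ref{thm:bias} separate linear from ReLU networks by a constant amount of bias on the same training set. They also show that predictivity does not change the scale of the threshold. It enters only through the profile $G_q$ and the law of the labels.

\subsection{Sensitivity Analysis}

We now return to the statistic of \citet{hermann}, in their own setting. Index the features by $1$ and $2$, let $\bs x=\bs A\bs z$ with $\bs A=\diag(a_1,a_2)$, and take the bias-free kernel $k(\bs x,\bs x')=\|\bs x\|\|\bs x'\|h(\cos\theta)$, where $\theta$ is now the angle between $\bs x$ and $\bs x'$. Let $\phi_j$ be its orthonormal eigenfunctions with nonzero eigenvalue under the data distribution. For $\bs B=\diag(b_1,b_2)$ near the identity, put
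\[
g_{\bs B}=\tfrac12\sum_j\phi_j\;\E[\phi_j(\bs B\bs x)\mid y=+1].
\]
At zero covariance the expectation is $\phi_j(\bs B\bs A\bs\mu)$, which is their definition. Let $\gamma(\bs b)$ be the cosine between $g_{\bs I}$ and $g_{\bs B}$ in $L^2$ of the data distribution, and let $\zeta_i=\partial^m\gamma/\partial b_i^m$ at $\bs b=(1,1)$. With $h$ replaced by a quadratic and with zero covariance, they find that $|\zeta_1|-|\zeta_2|$ is first nonzero at $m=9$.

\begin{theorem}\label{thm:sens}
For the exact kernel $k$, the following hold.

(a) At zero covariance, $|\zeta_1|=|\zeta_2|$ for $1\le m\le6$, and for $m=7$,
\[
|\zeta_1|-|\zeta_2|=\frac{1680}{\pi^2\|\bs A\bs\mu\|^{14}}\,(a_1a_2\mu_1\mu_2)^6\,(a_1^2\mu_1^2-a_2^2\mu_2^2).
\]

(b) At every positive definite latent covariance, however small, the function $\gamma$ does not depend on $\bs A$.
\end{theorem}

Part (a) confirms their sign rule for the exact kernel. Part (b) shows that the rule does not extend to overlapping classes. A population fit trained to convergence is a projection onto a space of functions, and that space is unchanged when a feature is rescaled. With a finite sample the kernel norm selects among interpolants, and Theorem~\ref{thm:relu} describes how availability acts through this selection.

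\section{Conclusion}

For wide ReLU networks trained to convergence, the use of a weakly available feature is governed by the number of examples relative to $\alpha/\sqrt{\log\alpha\log\log\alpha}$. We determined the predictor and its shortcut bias below, at and above this scale, with no approximation of the kernel or the covariance.

The results have limits. They are asymptotic, and the approach to the limit at the threshold may be very slow, since the large parameter there is $\log\log\alpha$. They assume $n=o(\alpha)$, so they do not give numerical predictions for the experiments of \citet{hermann}, where $n$ exceeds $\alpha$. Theorems~\ref{thm:relu} and~\ref{thm:bias} also use the first-layer bias. Finally, our limit is the same at every depth, so it does not explain the growth of bias with depth seen in those experiments. Larger samples, finite training times and finite widths are natural places to look for that effect.

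\newpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Proof of ReLU Kernel Theorem}

We first show that the interpolant is nearly affine in the core feature and nearly piecewise linear in the shortcut. We then identify its slope in the core feature. To do so we build a function that nearly interpolates the labels and nearly lies in the span of the kernel sections at the training points. Throughout,
\[
\eps=1/\alpha,\qquad \Lambda=\log\frac1{n\eps}\to\infty,\qquad N=n^2\Lambda,\qquad \delta=\eps^2\log\alpha .
\]
Every positive power of $n\eps=e^{-\Lambda}$ decays faster than every power of $1/\Lambda$. Moreover,
\begin{equation}\label{eq:q}
2\delta N\to q.
\end{equation}
Indeed, $2\delta N=x\log(1/x)\log\alpha$ with $x=(n\eps)^2$. If $0<q<\infty$, then $\log(1/x)\sim\log\log\alpha$. The cases $q=0$ and $q=\infty$ follow because $x\log(1/x)$ is increasing for small $x$.

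\subsection{Coordinates and Kernel Estimates}

Put $\nu=\sqrt{b_0^2+s^2}$, $\ph=\arctan(s/b_0)\in I=(-\frac\pi2,\frac\pi2)$, $w=u/\nu$ and $Y=y/\nu$. Up to an isometry, $\tilde{\bs x}=\nu(\cos\ph,\sin\ph,\eps w)$. Let $\HH$ be the reproducing kernel Hilbert space of the NTK on $\mathbb R^3$. Its elements are positively homogeneous. Write $g(\ph,v)$ for $g(\cos\ph,\sin\ph,v)$, and let $k_{\ph,v}\in\HH$ represent this evaluation. Then
\[
\hat f(s,u)=\nu f(\ph,\eps w),
\]
where $f\in\HH$ has least norm subject to $f(P_i)=Y_i$ at the points $P_i=(\ph_i,\eps w_i)$.

The law of $(\ph,w,Y)$ does not depend on $n$ or $\eps$. The variable $Y$ is bounded, $(\ph,w)$ has a bounded density, and every conditional moment of $w$ given $\ph$ is bounded uniformly in $\ph$. The density $\varpi=p\,\nu^2/b_0$ of $\ph$ is bounded, continuous and positive on $I$. We write $W_i=1+|w_i|$.

Let $J\subset I$ be a compact interval. Constants $C$, and those implicit in $O(\cdot)$, may depend on $J$, on $L$, on $b_0$ and on the data distribution. Constants $C_*$ do not depend on $J$.

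The function $F=F_L$ is smooth on $[0,\pi]$. To see this, note that $h(\cos\theta)=1-\theta^2/2+O(\theta^3)$ is analytic in $\theta$ and lies in $[0,1)$ for $0<\theta\le\pi$. Hence $\theta_1=2\arcsin\big(\theta\sqrt{(1-h(\cos\theta))/(2\theta^2)}\big)$ is smooth, with $\theta_1(0)=0$ and $\theta_1'(0)=1$. The recursion \eqref{eq:ntk} then gives $F_l(0)=l+1$ and $F_l'(0)=F_{l-1}'(0)-l/\pi$. Thus
\[
F'(0)=-c,\qquad c=\frac{L(L+1)}{2\pi}>0 .
\]
If $\ph,\ph'\in I$ and one of them is in $J$, then $t=\ph-\ph'$ satisfies $|t|\le t_0$ for some $t_0<\pi$. On this range define
\[
\Gamma(t)=-\frac{F'(|t|)}{\sin|t|}=\frac c{|t|}+O(1),\qquad
\Gamma_1(t)=\frac{F(|t|)-\Gamma(t)\cos t}2=-\frac c{2|t|}+O(1),\qquad
\omega(t)=\frac{\eps^4}{(\eps+|t|)^3}.
\]
We have $\Gamma_1'(t)=O(t^{-2})$, $\omega\le\eps$ and $\int\omega\le\eps^2$.

\begin{lemma}\label{lem:ker}
Let $W=1+|w|+|w'|$ and $D(t)=\langle k_{\ph,\eps w},k_{\ph',\eps w'}\rangle-F(|t|)$. On $|t|\le t_0$,
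\begin{align}
\sup|D|+\TV(D)&\le C\eps W^2,\label{eq:tv}\\
D(t)&=\eps^2\big[ww'\,\Gamma(t)+(w^2+w'^2)\Gamma_1(t)\big]\one_{|t|\ge\eps}+O\big(W^4\omega(t)\big),\label{eq:exp}
\end{align}
where $\TV$ denotes total variation.
\end{lemma}

\begin{proof}
Put $v=\eps w$, $v'=\eps w'$, $V=|v|+|v'|$ and $m=\sqrt{(1+v^2)(1+v'^2)}$. The inner product is $mF(\theta)$, where
\[
m\cos\theta=\cos t+vv',\qquad m^2\sin^2\theta=\sin^2t+v^2+v'^2-2vv'\cos t .
\]
We have $0\le m-1\le V^2$, and $\big|\theta-|t|\big|\le V$ by the triangle inequality on the sphere. Since $\partial_t\theta=\sin t/(m\sin\theta)$, we also have $|\partial_t\theta-\sign t|\le V^2/(\sin^2t+V^2)$, and the integral of this bound is $O(V)$. Hence $\sup|D|+\TV(D)\le C(V+V^2)$. This proves \eqref{eq:tv}, and also \eqref{eq:exp} for $|t|<\eps$.

Let $|t|\ge\eps$ and $c_0=(\pi-t_0)/(2\pi)$. If $V\ge c_0|t|$, both $D(t)$ and the main term of \eqref{eq:exp} are $O(V^4/|t|^3)$, which suffices. Otherwise $|t|/2\le\theta\le(\pi+t_0)/2$. The function $F\circ\arccos$ has derivative $\Gamma(t)$ at $\cos t$, and second derivative $O(|t|^{-3})$ between $\cos t$ and $\cos\theta$. Taylor's theorem gives \eqref{eq:exp}, because
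\[
m=1+\tfrac12(v^2+v'^2)+O(V^4),\qquad \cos\theta-\cos t=vv'-\tfrac12(v^2+v'^2)\cos t+O(V^4).\qedhere
\]
\end{proof}

Define $\xi_\ph=k_{\ph,\eps}-k_{\ph,0}$ and $R_{\ph,w}=k_{\ph,\eps w}-k_{\ph,0}-w\xi_\ph$, and abbreviate $R_i=R_{\ph_i,w_i}$. The \emph{slope} of $g\in\HH$ is $\beta_g(\ph)=\langle g,\xi_\ph\rangle$, so that
\begin{equation}\label{eq:dec}
g(\ph,\eps w)=g(\ph,0)+\beta_g(\ph)\,w+\langle g,R_{\ph,w}\rangle .
\end{equation}
The combination of evaluations defining $R$ annihilates affine functions of $w$. Each main term in \eqref{eq:exp} is affine in at least one of $w,w'$. Therefore, for $\ph,\ph'\in J$,
\begin{equation}\label{eq:gram}
|\langle\xi_\ph,\xi_{\ph'}\rangle|\le\frac{C\eps^2}{\eps+|t|},\qquad |\langle R_{\ph,w},R_{\ph',w'}\rangle|\le CW^6\omega(t).
\end{equation}
Schur's test and duality turn the first bound into
\begin{equation}\label{eq:trace}
\Big\|\int_Ja(\ph)\xi_\ph\,d\ph\Big\|^2\le C\delta\|a\|_{L^2(J)}^2,\qquad \|\beta_g\|_{L^2(J)}^2\le C\delta\|g\|^2 .
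\end{equation}
We will also use the following inequality and its version for integrals. It follows from Cauchy--Schwarz after a choice of signs:
\begin{equation}\label{eq:cs}
\sum_i|\langle g,X_i\rangle|\le\|g\|\Big(\sum_{i,j}|\langle X_i,X_j\rangle|\Big)^{1/2}\qquad(g,X_i\in\HH).
\end{equation}

\subsection{The Cost of Interpolation}

By Proposition 5 of \citet{bietti}, the eigenvalue of $F_1$ on spherical harmonics of even degree $k$ on $\mathbb S^2$ is asymptotic to a positive constant times $k^{-3}$. All even eigenvalues are positive, since $F_1$ is a power series in $\cos\theta$ with positive even coefficients. The functions $\cos\theta_l$, $F_l$ and $\frac12-\theta_l/\pi=\arcsin(\cos\theta_l)/\pi$ are power series in $\cos\theta$ with nonnegative coefficients. So \eqref{eq:ntk} shows that $F_L-2^{1-L}F_1$ is a positive semidefinite kernel.

It follows that the even functions in the Sobolev space $H^{3/2}(\mathbb S^2)$ embed continuously in $\HH$. In particular, any values at distinct points of an open hemisphere can be interpolated. Let $Q=I\times(-2,2)$. Given $g\in C_c^\infty(Q)$, transfer $g/\sqrt{1+v^2}$ to the hemisphere and add its antipodal copy. This shows that
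\begin{equation}\label{eq:sob}
\text{every $g\in C_c^\infty(Q)$ agrees on $Q$ with an element of $\HH$ of norm at most }C_*\|g\|_{H^{3/2}(\mathbb R^2)}.
\end{equation}

Let $\Omega_n$ be the event that $|\ph_i|\le\frac\pi2-1/\log n$ and $\eps|w_i|\le1$ for all $i$. Gaussian tail bounds give $\Pr(\Omega_n)\to1$. For numbers $g_1,\dots,g_n$, let $\cost(g_i)$ be the least norm of an element of $\HH$ taking these values at $P_1,\dots,P_n$. This is a norm on $\mathbb R^n$. If $\Pi$ is the orthogonal projection onto the span of the $k_{P_i}$, then $\|\Pi g\|=\cost(g(P_i))$. Put
\[
t_{ij}=|\ph_i-\ph_j|,\qquad r_i=\min\Big\{\frac1n,\ \min_{j\ne i}|P_i-P_j|\Big\}.
\]

\begin{lemma}\label{lem:cost}
(a) On $\Omega_n$, $\cost(g_i)^2\le C_*\sum_ig_i^2/r_i$ for all $g_1,\dots,g_n$.

(b) $\E[1/r_i\mid\ph_i,w_i,Y_i]\le C_*n\Lambda$. Also $\sum_i1/r_i=O_P(n^2\log n)$.

(c) For a fixed bounded measurable $\chi$ on $I$, $\cost(\chi(\ph_i))=o_P(\sqrt N)$.
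\end{lemma}

\begin{proof}
(a) Take a smooth $\Upsilon$ supported in the open disc of radius $\frac12$, with $\Upsilon(0)=1$. The functions $\Upsilon((\cdot-P_i)/r_i)$ have disjoint supports in $Q$. Their combination with coefficients $g_i$ has squared $H^1$ norm at most $C_*\sum g_i^2$, and squared $H^2$ norm at most $C_*\sum g_i^2/r_i^2$. Complex interpolation between these two bounds gives squared $H^{3/2}$ norm at most $C_*\sum g_i^2/r_i$. Apply \eqref{eq:sob}.

(b) The density of $P_j$ is at most $C_*/\eps$, so the event $|P_i-P_j|\le\eps$ contributes at most $C_*$ to the conditional mean of $1/|P_i-P_j|$. Off this event, $|P_i-P_j|\ge\max(t_{ij},\eps)$. Hence, for $x\ge\eps$,
\begin{equation}\label{eq:near}
\E\Big[\frac{\one\{t_{ij}\le x\}}{|P_i-P_j|}\,\Big|\,\ph_i,w_i,Y_i\Big]\le C_*\big(1+\log(x/\eps)\big).
\end{equation}
Taking $x=1/n$ proves the first claim. For the second, all $t_{ij}$ exceed $n^{-3}$ with probability tending to one, and $\E[\one\{t_{ij}\ge n^{-3}\}/t_{ij}]=O(\log n)$.

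(c) Approximate $\chi$ in mean square by an element of $C_c^\infty(I)$. After multiplication by a cutoff in $v$, the approximation has bounded cost by \eqref{eq:sob}. By (a) and (b), the expected squared cost of the difference on $\Omega_n$ is an arbitrarily small multiple of $N$.
\end{proof}

Write $f=\sum_i\lambda_ik_{P_i}$. For all numbers $g_i$ we have $\sum_i\lambda_ig_i\le\|f\|\cost(g_i)$, and $\|f\|=\cost(Y_i)$. The choices $g_i=W_i^2\sign\lambda_i$ and $g_i=\sign\lambda_i$ give
\begin{equation}\label{eq:apriori}
\|f\|^2+\sum_i|\lambda_i|W_i^2=O_P(N),\qquad \|f\|^2+\sum_i|\lambda_i|=O_P(n^2\log n).
\end{equation}

\subsection{The Interpolant Between Neighboring Examples}

Let $\bar Y(\ph)$ and $\bar w(\ph)$ be the piecewise linear interpolants of $(\ph_i,Y_i)$ and $(\ph_i,w_i)$.

\begin{lemma}\label{lem:local}
We have $\TV_J(\beta_f)=O_P(\eps N)$. If $(\ph,w)$ is an independent probe, uniform on the product of $J$ and a compact interval, then
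\[
f(\ph,\eps w)=\bar Y(\ph)+\beta_f(\ph)\big(w-\bar w(\ph)\big)+o_P(1).
\]
\end{lemma}

\begin{proof}
Let $f_0(\ph)=\sum_i\lambda_iF(|\ph-\ph_i|)$ and $f_1=f(\cdot,0)-f_0$. By \eqref{eq:tv} and \eqref{eq:apriori},
\[
\TV_J(f_1)+\TV_J(\beta_f)\le C\eps\sum_i|\lambda_i|W_i^2=O_P(\eps N)=o_P(n).
\]
Away from the sample, $f_0''(\ph)=\sum_i\lambda_iF''(|\ph-\ph_i|)$. The function $F''(|\ph-\cdot|)$ is bounded and Lipschitz, uniformly in $\ph$. Mollify it and cut it off near $\partial I$, both at scale $n^{-1/4}$, and multiply by a cutoff in $v$. On $\Omega_n$, \eqref{eq:sob} gives an element of $\HH$ of norm $O(n^{1/2})$ whose value at each $P_i$ is $F''(|\ph-\ph_i|)+O(n^{-1/4})$. Pairing this element with $f$ and using \eqref{eq:apriori},
\[
\sup|f_0''|\le C\Big(n^{1/2}\|f\|+n^{-1/4}\sum_i|\lambda_i|\Big)=o_P(n^2).
\]
Next, \eqref{eq:gram} and \eqref{eq:cs} give
\[
\sum_{\ph_i\in J}|\langle f,R_i\rangle|=O_P\big(\sqrt N\,(n\eps+n^2\eps^2)^{1/2}\big)=o_P(n).
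\]

Let $\ph_-<\ph<\ph_+$ be the sample points adjacent to the probe. The gap $[\ph_-,\ph_+]$ has length $O_P(1/n)$ and lies in $J$ with probability tending to one. Suppose nonnegative numbers attached to the gaps have sum $o_P(n)$. For fixed $K$, the probe falls in any given gap of length at most $K/n$ with probability $O(K/n)$. So the number attached to the probe's gap is $o_P(1)$.

Consequently the oscillations of $f_1$ and $\beta_f$ on $[\ph_-,\ph_+]$ are $o_P(1)$, and so are $\langle f,R_\pm\rangle$. Together with the bound on $f_0''$, this shows that $f(\ph,0)$ is within $o_P(1)$ of the linear interpolation of $f(\ph_\pm,0)$. Since $w_\pm=O_P(1)$, \eqref{eq:dec} gives $f(\ph_\pm,0)=Y_\pm-\beta_f(\ph)w_\pm+o_P(1)$.

Finally, by \eqref{eq:gram} and the integral version of \eqref{eq:cs},
\begin{equation}\label{eq:probeR}
\E_{\ph,w}|\langle g,R_{\ph,w}\rangle|\le C\eps\|g\|\qquad(g\in\HH).
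\end{equation}
As $\eps\sqrt N\to0$, applying \eqref{eq:dec} at the probe completes the proof.
\end{proof}

It is enough to prove Theorem~\ref{thm:relu} for the probes of Lemma~\ref{lem:local}. Any other probe density can be restricted to a compact rectangle with arbitrarily small loss of mass, and convergence in probability is preserved under an absolutely continuous change of probe law. Moreover $\nu(s_\pm)/\nu(s)\to1$, and the interpolation weights in $\ph$ and in $s$ differ by $o_P(1)$. In the new coordinates, \eqref{eq:G} reads
\[
G(\ph)=\frac{\Cov(Y,w\mid\ph)}{\Var(w\mid\ph)+1/(q\varpi(\ph)^2)} .
\]
This function is smooth, and $|G|\le(1-\sigma^2)^{-1/2}$. So \eqref{eq:main} follows once we prove that
\begin{equation}\label{eq:goal}
\beta_f\to G\text{ in measure on every compact interval }J_0\subset I,\text{ in probability.}
\end{equation}

\textbf{The case $q=0$}. If $\|g\|\le\|f\|$, then \eqref{eq:q}, \eqref{eq:trace} and \eqref{eq:apriori} give $\|\beta_g\|^2_{L^2(J_0)}=O_P(\delta N)=o_P(1)$. With $g=f$ this is \eqref{eq:goal}. By \eqref{eq:dec} and \eqref{eq:probeR}, it also gives $g(\ph,\eps w)-g(\ph,0)=o_P(1)$. Early stopping and ridge regression shrink every component of $f$ in the eigenbasis of the empirical kernel operator, so their outputs satisfy $\|g\|\le\|f\|$. This proves all assertions for $q=0$. From now on $q>0$.

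\subsection{Close Pairs}

Let $\eta=\Lambda^{-1/4}$, and divide $J$ into cells of equal length $\ell\sim\eta/n$. For large $n$ we have $\eps/\eta\le\eta\ell$. Call a cell \emph{good} if it contains exactly two of the $\ph_i$, both lie at least $\eta\ell$ from its endpoints, and they are at least $\eps/\eta$ apart. The two examples in a good cell are also called good. For a good example $i$, write $i'$ for its partner and $t_i=t_{ii'}$.

\begin{lemma}\label{lem:pairs}
(a) The sum of $1/r_i$ over the examples with $\ph_i\in J$ that are not good has mean $o(N)$.

(b) $\E[\one\{i\text{ good}\}/t_i\mid\ph_i,w_i,Y_i]\le C_*n\Lambda$. The function $M_n(\ph)=n\,\E[\one\{1\text{ good}\}/t_1\mid\ph_1=\ph]$ satisfies $M_n/N\to2\varpi$ in $L^2(J)$.

(c) Let $X_{ij}$ be a symmetric function of examples $i$ and $j$ with values in a separable Hilbert space, and let $X$ be its sum over the pairs in good cells. Then
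\[
\E\|X-\E X\|^2\le Cn^2\,\E\big[\|X_{12}\|^2\one_{\mathcal E}\big],
\]
where $\mathcal E$ is the event that examples $1$ and $2$, taken alone, make a cell good.
\end{lemma}

\begin{proof}
(a) Use $1/r_i\le1/(\eta\ell)+\sum_{j\ne i}\one\{t_{ij}\le\eta\ell\}/|P_i-P_j|$. The first term contributes $O(n^2\sqrt\Lambda)$ in total. By \eqref{eq:near}, pairs with $t_{ij}<\eps/\eta$ contribute $O(n^2\log\Lambda)$. Suppose that $\eps/\eta\le t_{ij}\le\eta\ell$ and $i$ is not good. Then either $\ph_i$ is within $2\eta\ell$ of a cell endpoint, or an example other than $i,j$ lies in the cell of $i$. These events have probability $O(\eta)$ and do not involve example $j$. By \eqref{eq:near}, such pairs contribute $O(\eta N)$.

(b) The partner's distance lies in $[\eps/\eta,\ell]$, which gives the upper bound. Suppose $\ph$ is at least $2\eta\ell$ from all cell endpoints, which excludes a set of measure $O(\eta)$. Then every position at distance in $[\eps/\eta,\eta\ell]$, on either side, is admissible for the partner. So the integral of $\varpi(\ph')/|\ph-\ph'|$ over admissible positions is $(2\varpi(\ph)+o(1))\Lambda$, uniformly. There are $n-1$ choices of partner, and the remaining examples avoid the cell with probability $1-O(\eta)$.

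(c) Let $X^{(k)}$ be the sum computed after deleting example $k$. The Efron--Stein inequality, applied coordinatewise, gives $\E\|X-\E X\|^2\le\sum_k\E\|X-X^{(k)}\|^2$. Deletion affects only the cell of $k$. Put $m_2=\E[\|X_{12}\|^2\one_{\mathcal E}]$. Cells that are good before a deletion contribute at most $n^2m_2$. Cells that are good after a deletion contribute at most $Cn^3\ell\,m_2$, and $n\ell\to0$.
\end{proof}

The next lemma is the main step. It shows that fitting values at close pairs with kernel sections at the training points creates a slope in the core feature as a side effect.

\begin{lemma}\label{lem:key}
Let $\psi(\ph,w,Y)$ be bounded, vanish for $\ph\notin J$, and satisfy $\E[\psi\mid\ph]=0$. Write $\psi_i$ for its value at example $i$. There are random $T,d\in\HH$ with $\Pi d=d$ such that, with $C$ depending also on $\psi$,
\begin{gather}
|T(\ph,\eps w)-T(\ph,0)|\le C\eta(1+|w|)^4\quad\text{for all }\ph\in I,\ w\in\mathbb R,\label{eq:T1}\\
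|T(P_i)-\psi_i\one\{i\text{ good}\}|\le C\eta W_i^4\quad\text{for all }i,\label{eq:T2}\\
\Big\|d-T-\frac1{2c}\int_JM_n\,\varpi\,\E[\psi w\mid\ph]\,\xi_\ph\,d\ph\Big\|=o_P(\sqrt N).\label{eq:T3}
\end{gather}
\end{lemma}

\begin{proof}
For good $i$, let $\ph_i^\circ$ be the endpoint of its cell on the side away from its partner. Define
\[
T_i=\frac1{2c}\Big[\frac{k_{\ph_i,0}-k_{\ph_{i'},0}}{t_i}+\frac{k_{\ph_i,0}-k_{\ph_i^\circ,0}}{|\ph_i-\ph_i^\circ|}\Big],\qquad
T=\sum_{i\text{ good}}\psi_iT_i,\qquad
d=\frac1{2c}\sum_{i\text{ good}}\psi_i\,\frac{k_{P_i}-k_{P_{i'}}}{t_i}.
\]

The difference $T_i(\ph,\eps w)-T_i(\ph,0)$ consists of two difference quotients of the function $D$ of Lemma~\ref{lem:ker}, with $w'=0$ and denominators at least $\eps/\eta$. There are $O(1)$ cells within distance $\ell$ of $\ph$, and for these \eqref{eq:tv} gives the bound $C\eta W^2$. For a cell at distance $x\ge\ell$, \eqref{eq:exp} and $\Gamma_1'=O(t^{-2})$ give $CW^4\eps^2/x^2$. These terms sum to at most $CW^4(\eps/\ell)^2$. This proves \eqref{eq:T1}.

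Let $\Delta_i$ be the piecewise linear hat function with peak $1$ at $\ph_i$, supported between $\ph_{i'}$ and $\ph_i^\circ$. Then $T_i(\ph,0)=-\frac1{2c}\int F(|\ph-x|)\,\Delta_i''(dx)$. The distributional second derivative of $F(|x|)$ is the sum of $F''(|x|)$ and a point mass of weight $-2c$ at the origin. Hence $T_i(\ph,0)=\Delta_i(\ph)+O(\ell)$. The hat $\Delta_i$ vanishes at every sample point except $\ph_i$, and $n\ell=O(\eta)$. So $T(\ph_i,0)=\psi_i\one\{i\text{ good}\}+O(\eta)$, and \eqref{eq:T2} follows from \eqref{eq:T1}.

Put $\Xi_i=k_{P_i}-k_{\ph_i,0}=w_i\xi_{\ph_i}+R_i$. Then
\[
d-T=\frac1{2c}\sum_{i\text{ good}}\psi_i\Big[\frac{\Xi_i-\Xi_{i'}}{t_i}-\frac{k_{\ph_i,0}-k_{\ph_i^\circ,0}}{|\ph_i-\ph_i^\circ|}\Big].
\]
We have $\|\Xi_i\|^2\le C\eps W_i^2$ by \eqref{eq:tv}, and $\|k_{\ph,0}-k_{\ph',0}\|^2\le C|\ph-\ph'|$. By Lemma~\ref{lem:pairs}(c), the variance of $d-T$ is at most
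\[
Cn^2\int_{\eps/\eta}^{\ell}\Big(\frac\eps{t^2}+\frac1{\eta\ell}\Big)dt=O(n^2/\eta)=o(N).
\]
To compute the mean, condition on all the $\ph_i$. The examples remain independent and the $\psi_i$ have mean zero, so only the terms $\psi_i\Xi_i/t_i$ survive:
\[
\E(d-T)=\frac1{2c}\int_JM_n\,\varpi\,\Big(\E[\psi w\mid\ph]\,\xi_\ph+\E[\psi R_{\ph,w}\mid\ph]\Big)d\ph .
\]
By \eqref{eq:gram} and $M_n\le CN$, the part involving $R$ has squared norm $O(N^2\eps^2)=o(N)$.
\end{proof}

\subsection{Identifying the Slope}

Fix $J_0$. The residual of the proposed regression is $\psi^*=Y-\E[Y\mid\ph]-G\cdot(w-\E[w\mid\ph])$. By the definition of $G$,
\begin{equation}\label{eq:fixed}
\E[\psi^*\mid\ph]=0,\qquad \E[\psi^*w\mid\ph]=\frac G{q\varpi^2},
\end{equation}
where the last expression is zero if $q=\infty$.

Let $\tau>0$, and let $\|\cdot\|_2$ denote the root mean square under the data distribution. Choose $J$ containing $J_0$ in its interior, and a bounded $\psi$ that vanishes off $J$ and satisfies \eqref{eq:fixed} on $J$, such that
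\[
\|\psi-\psi^*\|_2+\|\one_{I\setminus J}\,Gw\|_2\le\tau .
\]
To obtain $\psi$, take $J$ large and truncate $\one_J\psi^*$ at a high level. Then restore the two conditional moments by adding a $\ph$-dependent combination of $1$ and $\sign(w-\E[w\mid\ph])$. The conditional covariance of this sign with $w$ is bounded below on $J$, so the correction tends to zero uniformly as the level grows.

Call a quantity \emph{negligible} if it tends to zero in probability when first $n\to\infty$ and then $\tau\to0$. Take $T$ and $d$ from Lemma~\ref{lem:key}, and define
\[
S=\frac1{2c\delta}\int_JG(x)\,\xi_x\,dx,\qquad e=f-T-S .
\]
By \eqref{eq:trace}, $\|S\|^2=O(1/\delta)$. By \eqref{eq:exp},
\[
S(\ph,\eps w)=\frac1{2c\log\alpha}\int_{x\in J,\ |\ph-x|\ge\eps}G(x)\,(w\Gamma+\Gamma_1)(\ph-x)\,dx+O\Big(\frac{(1+|w|)^4}{\log\alpha}\Big).
\]
This is bounded by $C(1+|w|)^4$ and converges to $\one_J(\ph)G(\ph)(w-\frac12)$ for $\ph\notin\partial J$. The convergence therefore holds in $\|\cdot\|_2$. For fixed $w$ it is also uniform on $J_0$. Taking $w=0$ and $w=1$ and using \eqref{eq:T1},
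\begin{equation}\label{eq:slopes}
\sup_{J_0}|\beta_f-G-\beta_e|\to0 .
\end{equation}

We claim that $\|e\|/\sqrt N$ is negligible. First consider $\Pi e$. Since $f(P_i)=Y_i$, \eqref{eq:T2} gives
\begin{equation}\label{eq:res}
e(P_i)=\chi(\ph_i)+E_n(\ph_i,w_i,Y_i)+\psi_i\one\{i\text{ not good}\}+O(\eta W_i^4),
\end{equation}
where
\[
\chi=\E[Y\mid\ph]-G\,\E[w\mid\ph]+\tfrac12\one_JG,\qquad
E_n=\psi^*-\psi+\one_{I\setminus J}Gw+\one_JG\,(w-\tfrac12)-S(\ph,\eps w).
\]
The function $\chi$ is bounded, and $E_n$ is deterministic with $\|E_n\|_2\le\tau+o(1)$. By Lemmas~\ref{lem:cost} and~\ref{lem:pairs}(a), the first, third and fourth terms of \eqref{eq:res} have cost $o_P(\sqrt N)$. The second has expected squared cost at most $C_*(\tau+o(1))^2N$ on $\Omega_n$, and $C_*$ does not depend on $\tau$. So $\|\Pi e\|/\sqrt N$ is negligible.

Next, $\Pi f=f$ and $\Pi d=d$, so $\|e-\Pi e\|\le\|d-T-S\|$. If $q<\infty$, then by \eqref{eq:fixed} the integral term in \eqref{eq:T3} is
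\[
\frac1{2c\delta}\int_J\frac{\delta M_n}{q\varpi}\,G\,\xi_\ph\,d\ph .
\]
Here $\delta M_n/(q\varpi)\to1$ in $L^2(J)$, by \eqref{eq:q} and Lemma~\ref{lem:pairs}(b). By \eqref{eq:trace}, this term differs from $S$ by $o(\delta^{-1/2})=o(\sqrt N)$. If $q=\infty$, the integral term vanishes and $\|S\|^2=O(1/\delta)=o(N)$. In both cases $\|d-T-S\|=o_P(\sqrt N)$, which proves the claim.

\textbf{The case $0<q<\infty$}. Apply \eqref{eq:trace} on $J_0$, where its constant does not depend on $\tau$. Since $\delta N$ is bounded, $\|\beta_e\|_{L^2(J_0)}$ is negligible. By \eqref{eq:slopes}, so is $\|\beta_f-G\|_{L^2(J_0)}$. This last quantity does not depend on $\tau$, so \eqref{eq:goal} holds.

\textbf{The case $q=\infty$}. Now \eqref{eq:trace} is too weak, and we read the slope from the close pairs instead. Call a good cell \emph{useful} if it lies in $J_0$ and its left example $i$ satisfies
\[
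t_i\ge\sqrt{\eps/n},\qquad w_i\in[1,2],\qquad w_{i'}\in[-2,-1].
\]
Let $\sum'$ denote summation over the left examples of useful cells. By Lemma~\ref{lem:pairs}(b), $\E\sum'1/t_i\le C_*N$. By \eqref{eq:dec},
\[
\beta_e(\ph_i)w_i-\beta_e(\ph_{i'})w_{i'}=\big[e(P_i)-e(P_{i'})\big]-\langle e,k_{\ph_i,0}-k_{\ph_{i'},0}\rangle-\langle e,R_i-R_{i'}\rangle .
\]
Take absolute values, divide by $Nt_i$ and sum. Each of the three terms on the right gives a negligible sum:
\begin{itemize}
\item For the first term, use \eqref{eq:res}. The function $\chi$ is Lipschitz on $J_0$ and contributes $O(n/N)$. By Lemma~\ref{lem:pairs}(b), the rest has mean at most $C_*\tau+o(1)$.
\item The vectors $(k_{\ph_i,0}-k_{\ph_{i'},0})/t_i$ have squared norm at most $C_*/t_i$. For different cells, their inner products are averages of $\pm F''$ and so are bounded. The double sum in \eqref{eq:cs} therefore has mean at most $C_*N$, and $\|e\|/\sqrt N$ is negligible.
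\item Good examples in different cells are at least $\eta\ell\ge\eps$ apart. Hence, for each good $i$, the sum of $\omega(\ph_i-\ph_j)$ over good $j$ is $O(\eps)$. By \eqref{eq:gram} on $J_0$ and $2/(t_it_j)\le t_i^{-2}+t_j^{-2}$, the double sum in \eqref{eq:cs} for the vectors $(R_i-R_{i'})/t_i$ is at most $C\eps\sum't_i^{-2}\le C\sum'1/t_i$, with $C$ independent of $\tau$. We conclude as for the second term.
\end{itemize}
Put $\beta=\beta_f-G$. By \eqref{eq:slopes}, the quantity
\[
\Theta=\frac1N{\sum}'\,\frac{|\beta(\ph_i)w_i-\beta(\ph_{i'})w_{i'}|}{t_i}
\]
is negligible.

Group the cells in $J_0$ into consecutive blocks of equal length $\ell_*\sim(n\eps)^{-3/4}/n$, discarding a remainder of length $O(\ell_*)$. Since $q=\infty$, we have $n\eps\ge1/\log\alpha$ eventually, so $\ell_*\to0$. The \emph{weight} of a block is the sum of $1/t_i$ over its useful cells.

The range $[\sqrt{\eps/n},\eta\ell]$ has logarithmic length $(\frac12+o(1))\Lambda$. Given the positions, the conditions on $w_i,w_{i'}$ hold with probability bounded below on $J_0$. The computation in Lemma~\ref{lem:pairs}(b) therefore shows that each block has mean weight at least $2c_1N\ell_*$ for large $n$, with $c_1>0$ independent of $\tau$. By Lemma~\ref{lem:pairs}(c), the variance of the weight is at most $Cn^2\ell_*\sqrt{n/\eps}$. This is $O((n\eps)^{1/4})$ times $(N\ell_*)^2$. By Chebyshev's inequality, the blocks of weight at least $c_1N\ell_*$ cover $J_0$ up to a set of measure $o_P(1)$.

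For a useful cell in a given block,
\[
|\beta(\ph_i)w_i-\beta(\ph_{i'})w_{i'}|\ge2\sup|\beta|-4\osc\beta,
\]
where the supremum and the oscillation are taken over the block. Average this with weights $1/t_i$. It follows that the integral of $|\beta|$ over the blocks of weight at least $c_1N\ell_*$ is at most
\[
\frac{\Theta}{2c_1}+2\ell_*\TV_{J_0}(\beta).
\]
By Lemma~\ref{lem:local}, the second term is $O_P(\ell_*\eps N+\ell_*)=O_P((n\eps)^{1/4}\Lambda+\ell_*)=o_P(1)$. Since $\beta$ does not depend on $\tau$, this proves \eqref{eq:goal} and completes the proof of Theorem~\ref{thm:relu}. \qed

\section{Proof of Linear Kernel Theorem}

The predictor is the least-squares fit in the span of $b_0$, $s$ and $u/\alpha$. This span does not depend on $\alpha$, and the fit is almost surely unique for $n\ge3$. By the law of large numbers, its intercept tends to zero and its coefficient vector tends to
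\[
(\bs\Sigma+\bs\mu\bs\mu^T)^{-1}\bs\mu=\frac{\bs\Sigma^{-1}\bs\mu}{1+\bs\mu^T\bs\Sigma^{-1}\bs\mu}.
\]
Its sign therefore converges to the Bayes classifier at almost every probe. Bounded convergence gives Theorem~\ref{thm:lin}. \qed

\section{Proof of Shortcut Bias Theorem}

Fix a probe $(s,u)$, and let $s_-<s<s_+$ be the adjacent sample points. The variables $n(s-s_-)$ and $n(s_+-s)$ converge in law to independent exponentials of rate $p(s)$, so the interpolation weight converges to a uniform variable. Given all the $s_i$, the pairs $(y_i,u_i)$ are independent, and their conditional law is continuous in $s_i$. The bracket in \eqref{eq:main} therefore converges in law to $Z_q(s,u)$. For two probes with different values of $s$, the same argument gives independent limits.

The variable $Z_q(s,u)$ has no atom at zero. For $q>0$ this holds because $G_q(s)>0$ and $u_\pm$ contain independent Gaussian noise. For $q=0$ the variable is $\pm1$ or uniform on $[-1,1]$, according to the two labels. Now apply Theorem~\ref{thm:relu} to one probe and to two independent probes. For every probe density and every bounded function $a$, the first two moments converge, and they give
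\begin{equation}\label{eq:lln}
\E_{\bs z}[a(\bs z)\sign\hat f(\bs z)]\longrightarrow\E[a(\bs z)\sign Z_q(\bs z)]\quad\text{in probability}.
\end{equation}
The choices $a=\sign s$ and $a=\sign u$ give the limits of the alignments.

For $q>0$, the Gaussian noise has full support, so $\E[\sign Z_q\mid s,u]$ is strictly increasing in $u$. The limit of $\mathcal A_c$ is then positive. For $q=0$,
\[
\E[\sign Z_0\mid s,u]=\Pr(y=1\mid s)^2-\Pr(y=-1\mid s)^2=\tanh(\mu_ss).
\]
The limit of $\mathcal A_c$ is then zero, and the limit of $\mathcal A_s$ is
\[
\frac1{3\mu_s}\int_0^{3\mu_s}\tanh(\mu_ss)\,ds=\frac{\log\cosh(3\mu_s^2)}{3\mu_s^2}.
\]
Taking the data distribution and $a=\E[y\mid\bs z]$ in \eqref{eq:lln} gives the test error $\frac12(1-\E\tanh^2(\mu_ss))$.

It remains to compute the Bayes reliance. The Bayes direction is proportional to $(\mu_s-\sigma\mu_c,\ \mu_c-\sigma\mu_s)$. Since $(\mu_c-\sigma\mu_s)^2-(\mu_s-\sigma\mu_c)^2=(1-\sigma^2)(\mu_c^2-\mu_s^2)\ge0$, we have $\kappa\le1$. After rescaling the probe to be uniform on $[-1,1]^2$, the Bayes classifier is $\sign(\pm\kappa s+u)$. Its alignments have absolute values $\kappa/2$ and $1-\kappa/2$, so its reliance is $\kappa-1$. This proves Theorem~\ref{thm:bias}. \qed

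\section{Proof of Sensitivity Theorem}

\subsection{Zero Covariance}

Put $\bs v=\bs A\bs\mu$. The data distribution is uniform on $\{\bs v,-\bs v\}$. Since $h(1)=1$ and $h(-1)=0$, the functions $\sqrt2\,k(\cdot,\pm\bs v)/\|\bs v\|^2$ are orthonormal eigenfunctions. Hence $g_{\bs B}(\pm\bs v)=k(\bs B\bs v,\pm\bs v)/\|\bs v\|^2$. Let $\theta$ be the angle between $\bs v$ and $\bs B\bs v$, and let $X=\tan\theta\ge0$. Then
\[
\gamma=\Big(1+\frac{h(-\cos\theta)^2}{h(\cos\theta)^2}\Big)^{-1/2},\qquad
\frac{h(-\cos\theta)}{h(\cos\theta)}=\frac{X-\arctan X}{\pi+X-\arctan X}.
\]
Thus $\gamma=1-X^6/(18\pi^2)+O(X^8)$ is a convergent power series in $X$ whose first odd power is $X^9$. For $\bs b=(1+t,1)$ we have $X=|v_1v_2t|/(\|\bs v\|^2+v_1^2t)$. So $\gamma$ is eight times continuously differentiable in $t$, and
\[
\gamma=1-\frac{(v_1v_2)^6}{18\pi^2\|\bs v\|^{12}}\Big(t^6-\frac{6v_1^2}{\|\bs v\|^2}\,t^7\Big)+O(t^8).
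\]
The expansion in $b_2$ is the same with $v_1$ and $v_2$ exchanged. The derivatives agree through order six. At order seven,
\[
\zeta_i=\frac{1680\,(v_1v_2)^6v_i^2}{\pi^2\|\bs v\|^{14}},
\]
which proves Theorem~\ref{thm:sens}(a).

\subsection{Positive Covariance}

Let $p_{\bs x}$ be the density of $\bs x$. We have $k(\bs x,\bs x')=2\E[\langle\bs w,\bs x\rangle_+\langle\bs w,\bs x'\rangle_+]$ for standard Gaussian $\bs w$ \citep{cho}. A function is therefore in the null space of the kernel operator exactly when it is orthogonal to every $\langle\bs w,\cdot\rangle_+$. So the $\phi_j$ form an orthonormal basis of the closed span $\mathcal V$ of these functions in $L^2(p_{\bs x})$.

Let $p^+_{\bs B\bs x}$ be the density of $\bs B\bs x$ given $y=+1$. For $\bs B$ near the identity, the ratio $p^+_{\bs B\bs x}/(2p_{\bs x})$ lies in $L^2(p_{\bs x})$, because nearby nondegenerate Gaussians have finite $\chi^2$ divergence. By definition, $g_{\bs B}$ is the orthogonal projection of this ratio onto $\mathcal V$.

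The substitution $\bs x=\bs A\bs z$ is an isometry onto $L^2(p_{\bs z})$. It maps $\mathcal V$ onto the closed span of the functions $\langle\bs A\bs w,\bs z\rangle_+$, which does not depend on $\bs A$. Since $\bs A$ and $\bs B$ commute, it maps the ratio to $p^+_{\bs B\bs z}/(2p_{\bs z})$, which does not depend on $\bs A$ either. Hence neither does $\gamma$. This proves Theorem~\ref{thm:sens}(b). \qed

\end{document}
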